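\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\avgi}{\frac1n\sum_{i=1}^n}

\title{The Price of Partial Model Personalization:\\
Tight Round Complexities under Lipschitz Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial model personalization, $n$ clients train a shared variable together with one personal variable each. Known rates of gradient methods suggest that the personal variables cost no extra communication. This paper shows that they do when the nonconvex losses have Lipschitz Hessians as well as Lipschitz gradients, and it determines the cost up to absolute constants. We assume full participation, enough local work, high dimension and a small target accuracy $\epsilon$, but no bound on heterogeneity. For large $n$, reducing the root-mean-square gradient to $\epsilon$ takes $\Theta(\epsilon^{-5/3})$ rounds if clients evaluate Hessians, and $\Theta(\epsilon^{-11/6})$ rounds if they evaluate gradients and Hessian-vector products. For a fully shared model these exponents are $3/2$ and $7/4$. Making every client stationary takes $\Theta(\epsilon^{-2})$ rounds, so no acceleration is possible. Requiring nearly nonnegative curvature in addition takes $\Theta(\epsilon^{-5/2})$ rounds with Hessians, so escaping saddle points is polynomially harder than finding stationary points. One algorithm gives all the upper bounds. The lower bounds hold for all randomized protocols, with messages of any length.
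\end{abstract}

\noindent\textbf{Key words.} federated learning, personalization, non-convex optimization, saddle points, lower bounds

\noindent\textbf{MSC codes.} 68Q25, 90C26, 90C60

\section{Introduction}
In federated learning (FL) \cite{mcmahan}, clients train a model on their own data and exchange messages with a server, and the number of communication rounds is the main cost. A single model rarely suits all clients. Partial model personalization \cite{collins,pillutla,chen} therefore gives client $i$ a personal variable $v_i\in\RR^{d_v}$ next to the shared variable $u\in\RR^{d_u}$:
\begin{equation}\label{prob}
\min_{u,\vv}\quad f(u,\vv):=\avgi f_i(u,v_i),\qquad \vv=(v_1,\dots,v_n).
\end{equation}

Chen, Cao, Yuan and Wen \cite{chen} showed that personalized versions of FedAvg and Scaffold \cite{scaffold} keep the guarantees of their fully shared counterparts. With full participation and enough local steps, they find an $\epsilon$-stationary point in $O(LF_0/\epsilon^2)$ rounds, where $L$ is the smoothness constant and $F_0$ is the initial gap. This bound does not depend on $n$ or on the heterogeneity of the data. It is natural to ask whether the bound can be improved, and whether personalization is really free.

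For a fully shared model, much better guarantees hold once the Hessians are $\rho$-Lipschitz. Cubic Newton steps need $O(\epsilon^{-3/2})$ rounds \cite{np}, and accelerated gradient steps need $O(\epsilon^{-7/4})$ rounds \cite{guilty,lilin}. Saddle points can be avoided at the same cost, up to logarithms \cite{np,agarwal}. These results transfer poorly to \eqref{prob}. In the norm $(\|u\|^2+\frac1n\sum_i\|v_i\|^2)^{1/2}$, which underlies the analyses in \cite{pillutla,chen}, a unit step can move one client by $\sqrt n$. The Hessian of $f$ is therefore only $\sqrt n\rho$-Lipschitz, and the resulting bounds grow without limit in $n$. This leaves two questions. Does any acceleration survive in a large population? Can saddle points be avoided in a number of rounds that does not depend on $n$?

\subsection{Contributions}
We answer both questions. Table \ref{tab} states the results in terms of
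\begin{equation}\label{kd}
\kappa:=L/\sqrt{\rho\epsilon},\qquad \Delta:=\sqrt\rho\,F_0/\epsilon^{3/2}.
\end{equation}
They assume Lipschitz gradients and Hessians, full participation, enough local work and high dimension. The exponents quoted below are for large $n$.
\begin{itemize}
\item \emph{Personalization changes the optimal exponents.} For the mean-square criterion of \cite{chen}, the optimal number of rounds is $\Theta(\epsilon^{-5/3})$ with Hessians and $\Theta(\epsilon^{-11/6})$ with gradients and Hessian-vector products. The second rate needs only vector messages. If every client must be stationary, the optimum is $\Theta(\epsilon^{-2})$, even with derivatives of all orders.
\item \emph{Personalization makes saddle points expensive.} With Hessians, an approximate local minimizer at which every client is stationary can be found in $O(\epsilon^{-5/2})$ rounds for every $n$, and this is optimal. Local minimizers are polynomially harder than stationary points under the mean-square criterion too, although there we do not determine the exponent.
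\item \emph{Local steps are necessary.} For the two every-client targets, with $K$ local gradient and Hessian evaluations per round, the optimal number of rounds has the additional term $n\Delta/K$.
\end{itemize}
The upper bounds come from one method, Trust-P, which never transmits a personal variable. The rates stated for Hessians are also attained with the stochastic gradients of \cite{chen}, using a number of local samples that is polynomial in the parameters and the dimension.

\begin{table}[t]
\centering\small
\renewcommand\arraystretch{1.35}
\caption{Communication rounds, and their order in $\epsilon$ for large $n$. The last three rows are proved here and are tight up to absolute constants for $n\ge2$ and $\kappa,\Delta\ge C_0$, in the setting of Section \ref{sec-pre}.}\label{tab}
\begin{tabular}{l|ll|ll}
\toprule
Target & \multicolumn{2}{l|}{Hessians} & \multicolumn{2}{l}{Hessian-vector products}\\
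\midrule
Fully shared, stationary \cite{np,lilin} & $\Delta$ & $\epsilon^{-3/2}$ & $\sqrt\kappa\,\Delta$ & $\epsilon^{-7/4}$\\
Stationary in mean square & $\min\{n^{1/4},\kappa^{1/3}\}\Delta$ & $\epsilon^{-5/3}$ & $\min\{n^{1/8},\kappa^{1/6}\}\sqrt\kappa\,\Delta$ & $\epsilon^{-11/6}$\\
Every client stationary & $\min\{n,\kappa\}\Delta$ & $\epsilon^{-2}$ & $\min\{\sqrt{n\kappa},\kappa\}\Delta$ & $\epsilon^{-2}$\\
Every client, local minimizer & $\min\{n,\kappa^2\}\Delta$ & $\epsilon^{-5/2}$ & not determined &\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other related work}
Lower bounds for personalized FL with convex losses appear in \cite{hanzely20,hanzely21}. For a single nonconvex function, the query complexity $\epsilon^{-3/2}$ was shown to be optimal in \cite{carmon}. The first-order rate $\epsilon^{-7/4}$ was recently shown to be optimal by Zhou \cite{dzhou} for deterministic methods and by Zhang et al.\ \cite{zhang} for randomized ones. Finite sums without personal variables are treated in \cite{wu,qzhou}. Applying \cite{np,lilin} with the constant $\sqrt n\rho$ already gives the $n$-dependent upper bounds in the Hessian column and in the mean-square row of Table \ref{tab}. To our knowledge, the $n$-independent exponents $5/3$, $11/6$ and $5/2$ and the matching lower bounds are new.

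We use several existing tools. Eliminating local blocks by a damped Schur complement is standard in bundle adjustment \cite{triggs}, and trust-region and Krylov subproblems are covered in \cite{cgt}. The mismatch between mean-square and maximum norms resembles the two-norm discrepancy of optimal control \cite{troltzsch}. Our lower bounds use gated chains with random rotations \cite{carmon}, chains of negative curvature \cite{arjevani20}, and the splitting of a chain between two machines \cite{as}. The bound for Hessian-vector products borrows the block structure of \cite{dzhou} and the scheduled disclosure of \cite{zhang}. The new ingredients are the control of individual clients in Lemma \ref{lem-far} and the embedding of a chain into personal variables in Section \ref{sec-lift}.

\subsection{Organization}
Section \ref{sec-pre} fixes the setting. Section \ref{sec-alg} develops and analyzes Trust-P, and Section \ref{sec-low} proves the lower bounds. Appendix \ref{app} contains two deferred proofs.

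\section{Preliminaries}\label{sec-pre}
\subsection{Notations and solution concepts}
We write $\|\cdot\|$ for Euclidean and operator norms, and $H[z]^2=z^\top Hz$. The letters $c,C$ denote positive absolute constants that may change from line to line. For $q\in[2,\infty]$ and $\bb=(b_1,\dots,b_n)$, let
\[
\|\bb\|_q:=\Big(\avgi\|b_i\|^q\Big)^{1/q},\qquad
\cG_q(u,\vv):=\max\Big\{\|\nabla_uf(u,\vv)\|,\ \big\|(\nabla_vf_i(u,v_i))_{i=1}^n\big\|_q\Big\}.
\]
All expressions at $q=\infty$ are read as limits.

\begin{definition}[\sc Targets]
A point is \emph{$(\epsilon,q)$-stationary} if $\cG_q(u,\vv)\le\epsilon$. It is an \emph{$(\epsilon,q)$-local minimizer} if, in addition,
\begin{equation}\label{curv}
\avgi\nabla^2f_i(u,v_i)[(a,b_i)]^2\ge-\sqrt{\rho\epsilon}\,\big(\|a\|^2+\|\bb\|_2^2\big)\qquad\text{for all }a,\bb.
\end{equation}
\end{definition}
Up to a factor of two, $\cG_2^2$ is the quantity bounded in \cite{pillutla,chen} under full participation. The choice $q=\infty$ gives a guarantee to every client. Without personal variables, \eqref{curv} is the usual second-order condition \cite{np}. Without the shared variable, it is that condition for each client. Our bounds involve the factors
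\[
P_q:=\min\big\{n^{1-\frac3{2q}},\ \kappa^{\frac{2q-3}{2q-1}}\big\},\qquad
P_q^\star:=\min\big\{n,\ \kappa^{\frac{2q}{q+2}}\big\}.
\]

\subsection{Assumptions}
\begin{assumption}[\sc Smoothness]\label{a1}
Each $f_i$ is twice differentiable, $\|\nabla^2f_i\|\le L$, and $\nabla^2f_i$ is $\rho$-Lipschitz.
\end{assumption}
\begin{assumption}[\sc Initial gap]\label{a2}
$f(0,0)-\inf f\le F_0$.
\end{assumption}
The Lipschitz Hessian is the only regularity added to \cite{chen}. As there, the individual losses need not be bounded below. We assume $\kappa,\Delta\ge1$. Replacing $f_i(z)$ by $\sqrt\rho\,\epsilon^{-3/2}f_i(\sqrt{\epsilon/\rho}\,z)$ gives the normalization used from Section \ref{sec-alg} on:
\[
\rho=\epsilon=1,\qquad L=\kappa,\qquad F_0=\Delta.
\]

\subsection{Protocols}\label{sec-prot}
In each round, every client makes at most $K$ adaptive queries to an oracle for its own loss. The server and the clients may then exchange everything they know. Queries and the output are arbitrary measurable functions of the available information and a random seed. A protocol knows the problem parameters and must reach its target with probability at least $2/3$ on every instance.

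The \emph{full oracle} returns the value and all existing derivatives of $f_i$ at a point; our algorithm uses only the gradient and the Hessian. The \emph{product oracle} returns the value, the gradient, and the product of the Hessian with one chosen vector.

\section{Trust-P Algorithm}\label{sec-alg}
\subsection{Algorithm development}
A quadratic model of $f$ is unreliable if a few clients take long steps. Trust-P prevents this by first letting each client remove large gradients and negative curvature from its personal block, which requires no communication. A client's response to a change in $u$ is then bounded independently of $n$, so a trust region on $u$ controls all clients.

Mode I seeks a stationary point, and mode II seeks a local minimizer with $q=\infty$. The damping $\lambda$, the radius $r$ and the target decrease $D$ are
\[
\begin{array}{lllll}
\text{I:}& N=\min\{n,\kappa^{2q/(2q-1)}\},&\lambda=N^{1/(2q)}/8,& r=\lambda^3/N,& D=r/4;\\[2pt]
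\text{II:}& N=\min\{n,\kappa^2\},&\lambda=1/8,& r=\lambda^3/\sqrt N,& D=r^2/8.
\end{array}
\]
Thus $1/D=2^{11}P_q$ in mode I and $1/D=2^{21}P^\star_\infty$ in mode II. In both modes,
\begin{equation}\label{par}
\frac18\le\lambda\le\frac{\sqrt N}8,\qquad r\le2^{-9},\qquad r^3\le D\le\min\Big\{\frac r4,\frac{\lambda^3}{4N}\Big\},\qquad
N=n\ \text{ or }\ 8\kappa r=\lambda^2 .
\end{equation}

A \emph{model} of client $i$ at $z=(u,v_i)$ is a vector $g_i$ and a symmetric matrix $H_i$ with $\|g_i-\nabla f_i(z)\|\le D$ and $\|H_i-\nabla^2f_i(z)\|\le D$. Superscripts $u,v$ denote their blocks. The client is \emph{settled} if
\[
C_i:=H_i^{vv}+\lambda I\succeq\tfrac\lambda2I\qquad\text{and}\qquad\|C_i^{-1}g_i^v\|\le\tfrac\lambda2 .
\]
An unsettled client takes a \emph{local step} $v_i\gets v_i+y$ with $\|y\|=\lambda/2$. If the first condition fails, it chooses $y$ with $H_i^{vv}[y]^2\le-\frac\lambda2\|y\|^2$ and $\langle g_i^v,y\rangle\le0$. Otherwise it chooses $y$ in the direction of $-C_i^{-1}g_i^v$.

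Once all clients are settled, the server forms $\psi(a):=\langle\bar g,a\rangle+\frac12S[a]^2$, where
\begin{equation}\label{schur}
\bar g:=\avgi\big(g_i^u-H_i^{uv}C_i^{-1}g_i^v\big),\qquad
S:=\avgi\big(H_i^{uu}-H_i^{uv}C_i^{-1}H_i^{vu}\big).
\end{equation}
A vector $a$ is \emph{admissible} if $\|a\|\le r$, $\psi(a)\le0$, and either $\psi(a)\le-D$ or
\begin{equation}\label{cert}
\|\bar g+Sa\|\le\tfrac34\qquad\text{and, in mode II,}\qquad S\succeq-\tfrac14I .
\end{equation}
Any minimizer $a$ of $\psi$ on the ball of radius $r$ is admissible. Indeed, the trust-region optimality conditions \cite[Chapter 7]{cgt} give $\nu\ge0$ with $(S+\nu I)a=-\bar g$, $S+\nu I\succeq0$ and $\nu(r-\|a\|)=0$. Hence $\psi(a)\le-\nu r^2/2$, and
\begin{equation}\label{mult}
\psi(a)>-D\quad\Longrightarrow\quad\nu\le2D/r^2 .
\end{equation}
In that case $\|\bar g+Sa\|\le\nu r\le1/2$, and $\nu\le1/4$ in mode II.

\begin{algorithm}[t]
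\caption{Trust-P Algorithm}\label{alg}
\begin{algorithmic}[1]
\State Initialize $u\gets0$, $\vv\gets0$.
\Loop
\For{all clients $i$ \textbf{in parallel}}
\State Build a model. While unsettled, take a local step and rebuild it. \Comment{Local updates}
\EndFor
\State The server aggregates \eqref{schur} and broadcasts an admissible $a$. \Comment{Communication}
\State Client $i$ sets $b_i\gets-C_i^{-1}(g_i^v+H_i^{vu}a)$ and $\delta_i\gets(a,b_i)$.
\State The server aggregates $\beta\gets\|\bb\|_2$ and $A\gets\frac1n\sum_i\langle g_i,\delta_i\rangle$. \Comment{Communication}
\State Choose $t$ with $|t|=\min\{1,\lambda/(\sqrt N\beta)\}$ and $tA\le0$.
\State \textbf{if} $|t|=1$ and $\psi(a)>-D$ \textbf{then return} $(u+a,\vv+\bb)$.
\State $(u,\vv)\gets(u+ta,\vv+t\bb)$. \Comment{Global step}
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
\subsubsection{Supporting lemmas}
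Assumptions \ref{a1} and \ref{a2} are in force throughout. By Taylor's theorem, a model at $z$ satisfies
\begin{align}
f_i(z+\delta)-f_i(z)&\le\langle g_i,\delta\rangle+\tfrac12H_i[\delta]^2+\tfrac16\|\delta\|^3+D\big(\|\delta\|+\tfrac12\|\delta\|^2\big),\label{t1}\\
\|\nabla f_i(z+\delta)-g_i-H_i\delta\|&\le\tfrac12\|\delta\|^2+D(1+\|\delta\|).\label{t2}
\end{align}

\begin{lemma}[\sc Local descent]\label{lem-loc}
Each local step decreases $f$ by at least $\lambda^3/(48n)$.
\end{lemma}
\begin{proof}
A step of the first kind has $\langle g_i^v,y\rangle+\frac12H_i^{vv}[y]^2\le-\lambda^3/16$. A step of the second kind is $y=-\theta C_i^{-1}g_i^v$ with $0<\theta<1$. It has $\langle g_i^v,y\rangle+\frac12C_i[y]^2\le0$, so the same expression is at most $-\lambda^3/8$. In \eqref{t1}, the cubic term is $\lambda^3/48$. Since $\lambda\ge1/8$ and $D\le2^{-11}$, the last term is at most $33D\lambda^3\le\lambda^3/48$.
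\end{proof}

The next lemma is the reason that the bounds stop growing with $n$.
\begin{lemma}[\sc Bounding individual movement]\label{lem-far}
In every iteration, $\max_i\|tb_i\|\le\lambda$ and $\frac1n\sum_i\|t\delta_i\|^2\le1/32$.
\end{lemma}
\begin{proof}
We have $t^2\beta^2\le\lambda^2/N\le1/64$, which gives the second claim. If $N=n$, then $\|tb_i\|^2\le nt^2\beta^2\le\lambda^2$. Otherwise $8\kappa r=\lambda^2$. Since client $i$ is settled and $\|H_i\|\le2\kappa$, we get $\|b_i\|\le\lambda/2+(2/\lambda)\,2\kappa r=\lambda$.
\end{proof}

\begin{lemma}[\sc Global descent]\label{lem-glob}
Each global step decreases $f$ by at least $D/2$.
\end{lemma}
\begin{proof}
Consider the damped model
\[
\cM(a,\bb):=\avgi\Big(\langle g_i,(a,b_i)\rangle+\tfrac12H_i[(a,b_i)]^2+\tfrac\lambda2\|b_i\|^2\Big).
\]
Substituting the $b_i$ of the algorithm gives $\cM(a,\bb)=\psi(a)-\frac1{2n}\sum_iC_i^{-1}[g_i^v]^2\le\psi(a)$. The linear part of $\cM(a,\bb)$ is $A$, and $tA=-|t||A|\le t^2A$. Therefore $\cM(ta,t\bb)\le t^2\psi(a)$.

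Average \eqref{t1} with $\delta=t\delta_i$. By Lemma \ref{lem-far}, the last term contributes at most $D/4$, and the cubic term contributes at most
\[
\frac{\sqrt2}{6n}\sum_i\big(r^3+\|tb_i\|^3\big)\le\frac14\big(D+\lambda t^2\beta^2\big).
\]
The first two terms contribute $\cM(ta,t\bb)-\frac\lambda2t^2\beta^2$. So $f$ changes by at most
\[
t^2\psi(a)-\tfrac\lambda4t^2\beta^2+\tfrac D2 .
\]
If $|t|<1$, then $\frac\lambda4t^2\beta^2=\lambda^3/(4N)\ge D$. If $|t|=1$, then $\psi(a)\le-D$, because the algorithm did not return.
\end{proof}

\begin{lemma}[\sc Quality of the output]\label{lem-out}
The returned point has $\cG_q\le1$. In mode II it also satisfies \eqref{curv}.
\end{lemma}
\begin{proof}
At termination, $|t|=1$ and \eqref{cert} holds. The $u$-blocks of $g_i+H_i\delta_i$ average to $\bar g+Sa$. By \eqref{t2} and Lemma \ref{lem-far}, the output has $\|\nabla_uf\|\le\frac34+\frac1{64}+2D<1$.

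The $v$-block of $g_i+H_i\delta_i$ is $-\lambda b_i$. Since $\|b_i\|\le\lambda$, inequality \eqref{t2} gives $\|\nabla_vf_i\|\le2\lambda\|b_i\|+\frac12$. Moreover,
\[
2\lambda\|\bb\|_q\le2\lambda\cdot\lambda^{1-2/q}\beta^{2/q}\le2\lambda^2N^{-1/q}=\tfrac1{32}.
\]
This proves $\cG_q\le1$. In mode II, minimizing over $\bb'$ shows that
\[
\avgi\big(H_i[(a',b_i')]^2+\lambda\|b_i'\|^2\big)\ge S[a']^2\ge-\tfrac14\|a'\|^2\qquad\text{for all }a',\bb'.
\]
At the output, each $\nabla^2f_i$ differs from $H_i$ by at most $r+\lambda+D<1/4$. As $\lambda=1/8$, condition \eqref{curv} follows.
\end{proof}

\subsubsection{Convergence rate}
\begin{theorem}[\sc Rounds with the full oracle]\label{thm-up}
Under Assumptions \ref{a1} and \ref{a2}, for every $K\ge1$ and $q\in[2,\infty]$, Trust-P with the full oracle returns
\begin{enumerate}
\item[(a)] an $(\epsilon,q)$-stationary point in $O((P_q+n/K)\Delta)$ rounds, in mode I;
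\item[(b)] an $(\epsilon,\infty)$-local minimizer in $O((\min\{n,\kappa^2\}+n/K)\Delta)$ rounds, in mode II.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas \ref{lem-loc} and \ref{lem-glob}, there are at most $2\Delta/D+1$ iterations and at most $48n\Delta/\lambda^3=O(n\Delta)$ local steps in total. One query builds one model. An iteration in which the busiest client takes $k$ local steps therefore uses $O(1+k/K)$ rounds. Sum over the iterations and apply Lemma \ref{lem-out}.
\end{proof}

\subsubsection{Convergence rate with weaker oracles}
Because the analysis allows inexact models, it covers the oracle of \cite{chen}.
\begin{corollary}[\sc Stochastic gradients]\label{cor-sto}
Let Assumptions \ref{a1} and \ref{a2} hold, and suppose that clients only obtain independent unbiased gradients with variance at most $\sigma^2$. For some $K$ polynomial in $n,\kappa,\Delta,\sigma/\epsilon$ and $d_u+d_v$, the two targets of Theorem \ref{thm-up} are reached with probability at least $2/3$ in $O(P_q\Delta)$ and $O(\min\{n,\kappa^2\}\Delta)$ rounds, respectively.
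\end{corollary}
\begin{proof}
Let $\theta=D/\sqrt{d_u+d_v}$. Use minibatches to estimate $\nabla f_i$ within $\theta^2/4$ at $z$ and at its shifts by $\theta$ along the coordinate axes. Forward differences give each Hessian column within $\theta$, so the symmetrized estimate has error at most $D$. A run with valid models builds $O(n\Delta/D)$ of them. By Chebyshev's inequality and a union bound, polynomial batch sizes make that many models valid with probability at least $2/3$. Choose $K$ large enough to build $n$ models per round.
\end{proof}

Corollary \ref{cor-sto} needs matrix messages and local work polynomial in the dimension. In mode I, both can be avoided by a Krylov solver. The next lemma is proved in Appendix \ref{app}.
\begin{lemma}[\sc Krylov step]\label{lem-kry}
In mode I, an admissible $a$ can be computed from $\bar g$ with $O(\sqrt{\kappa/P_q})$ products with $S$.
\end{lemma}

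\begin{theorem}[\sc Rounds with the product oracle]\label{thm-prod}
Under Assumptions \ref{a1} and \ref{a2}, for every $q\in[2,\infty]$, Trust-P with the product oracle finds an $(\epsilon,q)$-stationary point with probability at least $2/3$ in $O(\sqrt{\kappa P_q}\,\Delta)$ rounds. Each message has $O(d_u)$ real entries, and $K$ is polynomial in $n,\kappa,\Delta$ and $\log d_v$.
\end{theorem}
\begin{proof}
Let $B=\nabla^2_{vv}f_i(u,v_i)$. The Lanczos method with a random start, applied to $\kappa I-B$, finds a unit vector $e$ with $B[e]^2\le\lambda_{\min}(B)+D/2$ with probability $1-\zeta$, using $O(\sqrt{\kappa/D}\log(d_v/\zeta))$ products \cite{kw}. Take $\zeta=cD/(n\Delta)$, so that all $O(n\Delta/D)$ calls succeed with probability at least $2/3$.

If $B[e]^2<-\lambda/2$, the client steps along $\pm e$, using the exact model. Otherwise $\bar C:=B+(\lambda+D/2)I$ satisfies $\frac\lambda2I\preceq\bar C\preceq3\kappa I$. Define $C_i$ by the truncated series
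\[
C_i^{-1}:=\frac1{3\kappa}\sum_{l<k}\Big(I-\frac{\bar C}{3\kappa}\Big)^l .
\]
For some $k=O(\kappa\log(\kappa/D))$ we have $\bar C\preceq C_i\preceq\bar C+\frac D2I$. Taking $H_i^{vv}=C_i-\lambda I$, and all other blocks exact, gives a model with $C_i\succeq\frac\lambda2I$.

The rest of the algorithm uses this block only through $C_i^{-1}$, which can be applied exactly with $k$ products. So for polynomial $K$, each local phase fits into one round, and so does each product with $S$. Multiply the $O(P_q\Delta)$ iterations by the cost in Lemma \ref{lem-kry}, noting that $P_q\le\kappa$.
\end{proof}

\section{Lower Bounds}\label{sec-low}
We first build a chain of $J$ links that two parties must discover one at a time. We then place it in the personal variables of a small fraction of the clients, coupled so that a short step in $u$ moves those variables a long way. Each link then uses little of the initial gap, and the chain can be much longer than for a fully shared model.

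\subsection{Construction of the chain}
Fix a smooth nondecreasing function $\Gamma:\RR\to[0,\infty)$ that vanishes on $(-\infty,1]$, is convex on $(-\infty,10]$, is constant on $[11,\infty)$, and has $\Gamma,\Gamma',\Gamma''\ge1$ on $[2,10]$. Set $\Theta(t)=\Gamma(t+6)$, so that $\Theta',\Theta''\ge1$ on $[-4,4]$. The gate $\Psi$ depends on the target:
\[
\text{case I (stationarity): }\Psi(t)=\Gamma(t),\qquad
\text{case II (curvature): }\Psi(t)=\Gamma(t)+\Gamma(-t).
\]

Let $J\ge2$ and $d\ge2J$. Let $W$ be $1$ or a multiple of $6$, and put $W'=\lceil W/3\rceil$. Only the bound for the product oracle uses $W>1$. Draw independent Haar orthogonal $d\times d$ matrices $U_1,\dots,U_W$. Write $\theta_{w,j}$ for column $j$ of $U_w$, and $O_w=U_{w+1}U_w^\top$. For $x=(x_1,\dots,x_W)\in\RR^{Wd}$ define
\[
c_j(x)=\frac1{\sqrt W}\sum_{w=1}^W\langle\theta_{w,j},x_w\rangle,\quad
c_j^-(x)=\frac{\sqrt W}{W'}\sum_{w\le W'}\langle\theta_{w,j},x_w\rangle,\quad
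c_j^+(x)=\frac{\sqrt W}{W'}\sum_{w>W-W'}\langle\theta_{w,j},x_w\rangle .
\]
These functionals have norm at most $\sqrt3$ and coincide when $W=1$. They depend only on the projection $\Pi_jx$ of $x$ onto $E_j:=\prod_w\RR\theta_{w,j}$, and the spaces $E_j$ are mutually orthogonal. The unit vector $e_j:=\nabla c_j$ has $c_j^\pm(e_j)=1$.

For $R\ge\sqrt J$, let $\chi(y)=\omega(\|y\|^2/R^2)\,y$, where $\omega$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Then $\|\chi\|\le2R$, and $\|\nabla^k\chi\|\le CR^{1-k}$ for $k=1,2,3$. \emph{Link} $j\in\{1,\dots,J\}$ is the function
\[
y\mapsto-\Psi\big(c_{j-1}^+(\chi(y))\big)\,\Theta\big(c_j^-(\chi(y))\big),
\]
with the gate replaced by $1$ when $j=1$. Let $h_1$ be the sum of the odd links and $h_2$ the sum of the even links. Before composition with $\chi$, the links of $h_s$ act on orthogonal subspaces and have bounded derivatives. The chain rule therefore gives an absolute constant $\ell\ge1$, independent of $R$, such that
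\begin{equation}\label{hb}
\begin{gathered}
-\ell J\le h_s\le0,\qquad\|\nabla h_s\|\le\ell\sqrt J,\qquad\|\nabla^2h_s\|\le\ell,\qquad\|\nabla^3h_s\|\le\ell,\\
\|\Pi_j\nabla h_s(y)\|\le\ell\quad\text{for }\|y\|<R .
\end{gathered}
\end{equation}
Fix $R=25\ell\sqrt J$, and set
\[
Q(x):=\frac1{16}\|x\|^2+3\ell W^2\sum_{w=1}^{W-1}\|x_{w+1}-O_wx_w\|^2 .
\]
We call the $w$th term of the sum \emph{edge} $w$. A point $x$ is \emph{unfinished} if $|c_J^+(\chi(x))|<1$.

\subsection{Supporting lemmas}
\begin{lemma}[\sc Unfinished points]\label{lem-chain}
Let $x$ be unfinished, let $\mu\in[8\ell,\infty]$, and let $\bar y_s=x-\mu^{-1}\nabla h_s(\bar y_s)$ for $s=1,2$. Put $G=\nabla Q(x)+\nabla h_1(\bar y_1)+\nabla h_2(\bar y_2)$.
\begin{enumerate}
\item[(a)] In case I, $\|G\|\ge1/4$.
\item[(b)] In case II with $W=1$, if $\|G\|\le\sqrt J$, then $\sum_s\nabla^2h_s(\bar y_s)[e_j]^2\le-1$ for some $j$.
\end{enumerate}
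\end{lemma}
\begin{proof}
In both parts we may assume $\|G\|\le\sqrt J$. Then $\|x\|\le8\|\nabla Q(x)\|\le24\ell\sqrt J$ and $\|\bar y_s\|<R$. So $\chi$ is the identity near $x,\bar y_1,\bar y_2$. By \eqref{hb}, $\|\Pi_j(\bar y_s-x)\|\le1/8$, and hence
\begin{equation}\label{close}
|c_j^\pm(\bar y_s)-c_j^\pm(x)|<1/4 .
\end{equation}

(a) Suppose that $\|G\|<1/4$, so that $\|\Pi_j\nabla Q(x)\|\le3\ell$. The space $E_j$ is invariant under $\nabla^2Q$, which acts on it as $\frac18I+6\ell W^2\mathcal L$. Here $\mathcal L$ is the Laplacian of a path with $W$ vertices. Its kernel corresponds to $e_j$, and its other eigenvalues are at least $4\sin^2\frac\pi{2W}\ge4/W^2$. Thus $\|\Pi_jx-c_j(x)e_j\|\le1/8$. With \eqref{close}, this gives
\[
|c_j^\pm(x)-c_j(x)|<1/4,\qquad|c_j^\pm(\bar y_s)-c_j(x)|<1/2 .
\]
We show by induction that $c_j(x)>3$ for all $j$. Let link $j$ belong to $h_s$. Its gate at $\bar y_s$ is at least $1$, either because $j=1$ or by the induction hypothesis. Link $j+1$, if present, has a nonpositive derivative along $e_j$. Hence
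\[
\langle G,e_j\rangle\le c_j(x)/8-\Theta'\big(c_j^-(\bar y_s)\big).
\]
The right side is at most $-3/8$ if $c_j(x)<-3$, and at most $-5/8$ if $|c_j(x)|\le3$. Both contradict $\|G\|<1/4$. It follows that $c_J^+(x)>2$, which is impossible for an unfinished point.

(b) Let $j$ be the first index with $|c_j(x)|<3$; it exists because $x$ is unfinished. By \eqref{close}, link $j$ has gate at least $1$ and $\Theta''\ge1$, so it contributes at most $-1$. Link $j+1$, if present, contributes $-\Psi''\Theta\le0$, since $\Psi$ is convex on $[-4,4]$. No other link depends on $c_j$.
\end{proof}

The next lemma shows that the chain cannot be finished quickly. It is proved in Appendix \ref{app}.
\begin{lemma}[\sc Hiding the last link]\label{lem-hide}
Let two parties communicate as in Section \ref{sec-prot}, with at most $K'$ queries each per round. A query of party $s$ consists of one oracle call to $h_s$ and one to the sum of the edges $w\equiv s\pmod2$, at arbitrary points. The output after $T$ rounds is unfinished with probability at least $5/6$ in each of the following settings:
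\begin{enumerate}
\item[(a)] the full oracle, $W=1$, $T\le J-1$ and $d\ge CJ\log(K'J)$;
\item[(b)] the product oracle, $W=6\tau$, $T\le\tau(J-1)$ and $d\ge C(K'WJ)^3$.
\end{enumerate}
\end{lemma}

\subsection{Optimal round complexity}\label{sec-lift}
\begin{theorem}[\sc Lower bounds]\label{thm-low}
There are absolute constants $c,C,C_0>0$ such that the following holds for all $n\ge2$, $K\ge1$, $q\in[2,\infty]$ and $\kappa,\Delta\ge C_0$. In sufficiently high dimension, every randomized protocol for the class given by Assumptions \ref{a1} and \ref{a2} needs at least
\begin{enumerate}
\item[(a)] $cP_q\Delta$ rounds to find an $(\epsilon,q)$-stationary point with the full oracle;
\item[(b)] $c\sqrt{\kappa P_q}\,\Delta$ rounds to find such a point with the product oracle;
\item[(c)] $cP_q^\star\Delta$ rounds to find an $(\epsilon,q)$-local minimizer with the full oracle;
\item[(d)] $cn\Delta/K$ rounds to find an $(\epsilon,\infty)$-stationary point with the full oracle.
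\end{enumerate}
In (a), (c) and (d), any $d_u=d_v\ge Cn\Delta\log(nK\Delta)$ suffices. In (b), a dimension polynomial in $n,K,\kappa,\Delta$ suffices.
\end{theorem}
\begin{proof}
\emph{Step 1: constants.} Let $\eta=1/25$. For $\kappa,\Delta\ge1$, we construct instances with $(L,\rho,F_0)=(C\kappa,C,C\Delta)$, $C\ge1$, that are hard when the gradient and curvature tolerances both equal $\eta$. This suffices. Replacing $f_i(z)$ by $(B^3/C)f_i(z/B)$ with $B=C/\eta$ multiplies gradients and Hessians by at least $1/\eta$, and gives the parameters $(C_0\kappa,1,C_0\Delta)$ for an absolute $C_0$. We then apply the construction to $\kappa/C_0$ and $\Delta/C_0$, which changes the claimed bounds by absolute factors.

\emph{Step 2: the instance.} For a parameter $N\in[1,n]$, let $k=\lfloor n/\max\{N,2\}\rfloor$ and $p=k/n$. Then $1/(4N)\le p\le1/N$. Fix a set $I_1$ of $k$ odd clients and a set $I_2$ of $k$ even clients. Let $Q_i$ consist of $\|x\|^2/16$ and the edges $w\equiv i\pmod2$, the latter multiplied by $n/|\{i':i'\equiv i\}|\le3$. Thus $\frac1n\sum_iQ_i=Q$.

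For scales $\alpha,\gamma>0$ and $\mu\ge8\ell$, write $x=u/\gamma$ and $y_i=v_i/\alpha$, and set
\[
f_i(u,v_i)=p\alpha^3\big(Q_i(x)+\mu\|x\|^2\big)+
\begin{cases}
\alpha^3\big(h_s(y_i)+\frac\mu2\|y_i\|^2-\mu\langle x,y_i\rangle\big),& i\in I_s,\\
0,& i\notin I_1\cup I_2 .
\end{cases}
\]
Averaging completes the squares:
\begin{equation}\label{favg}
f(u,\vv)=p\alpha^3\Big[Q(x)+\sum_{s=1}^2\frac1k\sum_{i\in I_s}\Big(h_s(y_i)+\frac\mu2\|y_i-x\|^2\Big)\Big].
\end{equation}
Our choices will satisfy $p\alpha^3\le1$. Take $J=\lceil\Delta/(p\alpha^3)\rceil+1$. By \eqref{hb}, the initial gap is at most $2\ell Jp\alpha^3\le6\ell\Delta$, each $\nabla^2f_i$ is $\ell$-Lipschitz, and
\begin{equation}\label{Lb}
\|\nabla^2f_i\|\le C\Big(\alpha\mu+\frac{\alpha^2\mu}\gamma+\frac{p\alpha^3(\mu+W^2)}{\gamma^2}\Big).
\end{equation}
The odd clients and the even clients can be simulated by the two parties of Lemma \ref{lem-hide}, with $K'=nK$. It therefore suffices to show that the target fails whenever $x$ is unfinished. Within the round limit of that lemma, the success probability is then at most $1/6$ on average, and hence on some instance.

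\emph{Step 3: consequences of a small gradient.} Suppose that $\cG_q(u,\vv)\le\eta$. The function $y\mapsto h_s(y)+\frac\mu2\|y-x\|^2$ is $\frac\mu2$-strongly convex, and its minimizer $\bar y_s$ satisfies the equation in Lemma \ref{lem-chain}. For $i\in I_s$, its gradient at $y_i$ is $\alpha^{-2}\nabla_vf_i$. The power mean inequality gives
\begin{equation}\label{yclose}
\frac\mu k\sum_{i\in I_s}\|y_i-\bar y_s\|\le\frac2{\alpha^2k}\sum_{i\in I_s}\|\nabla_vf_i\|\le\frac{2\eta}{\alpha^2p^{1/q}} .
\end{equation}
By \eqref{favg}, $\frac\gamma{p\alpha^3}\nabla_uf=\nabla Q(x)+\sum_s\frac\mu k\sum_{i\in I_s}(x-y_i)$, whereas $G=\nabla Q(x)+\sum_s\mu(x-\bar y_s)$. Hence
\begin{equation}\label{Gb}
\|G\|\le\eta\Big(\frac\gamma{p\alpha^3}+\frac4{\alpha^2p^{1/q}}\Big).
\end{equation}

\emph{Step 4: parts (a) and (b).} Use case I with
\[
N=\min\{n,\kappa^{2q/(2q-1)}\},\qquad\alpha=p^{-1/(2q)},\qquad\gamma=p\alpha^3,\qquad\mu=8\ell .
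\]
Take $W=1$ for (a) and $W=6\lceil\sqrt{\kappa/P_q}\,\rceil$ for (b). We have $P_q\le1/(p\alpha^3)\le4P_q$ and $\alpha\le\alpha^2/\gamma=p^{-(2q-1)/(2q)}\le4\kappa$. So \eqref{Lb} is at most $C\kappa$. By \eqref{Gb}, $\cG_q\le\eta$ implies $\|G\|\le5\eta<1/4$, which Lemma \ref{lem-chain}(a) excludes for unfinished $x$. Since $J-1\ge P_q\Delta$, Lemma \ref{lem-hide} gives both bounds.

\emph{Step 5: part (c).} Use case II with
\[
N=P_q^\star,\qquad W=1,\qquad\alpha=1,\qquad\gamma=\sqrt p,\qquad\mu=8\ell p^{-1/q}.
\]
Then \eqref{Lb} is at most $Cp^{-(q+2)/(2q)}\le C\kappa$. Suppose that $\cG_q\le\eta$ and that $x$ is unfinished. By \eqref{Gb} and $q\ge2$, we have $\|G\|\le5\eta/\sqrt p\le\sqrt J$. Take $e_j$ from Lemma \ref{lem-chain}(b). By \eqref{hb} and \eqref{yclose},
\[
\frac1k\sum_{i\in I_s}\|\nabla^2h_s(y_i)-\nabla^2h_s(\bar y_s)\|\le\eta/4 .
\]
Let $a=\sqrt p\,e_j$, let $b_i=e_j$ for $i\in I_1\cup I_2$, and let $b_i=0$ otherwise. Then $\|a\|^2+\|\bb\|_2^2=3p$. This direction leaves every $y_i-x$ in \eqref{favg} unchanged. The second derivative of $f$ along it is therefore at most $p(\frac18-1+\frac\eta2)<-3p\eta$, and the curvature condition fails. Finally, $J-1\ge P_q^\star\Delta$.

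\emph{Step 6: part (d).} Use case I with $W=1$ and $J=\lceil n\Delta\rceil+1$. Let $f_1(u,v)=Q(v)+h_1(v)+h_2(v)$, and let the other losses be zero. The gap is at most $2\ell J/n\le6\ell\Delta$. By Lemma \ref{lem-chain}(a) with $\mu=\infty$, we have $\cG_\infty\ge1/4$ whenever $v_1$ is unfinished. One query to $f_1$ can be simulated by one round of Lemma \ref{lem-hide}(a). Hence $KT\ge J$.
\end{proof}

\begin{remark}[\sc Tightness]
Theorems \ref{thm-up}, \ref{thm-prod} and \ref{thm-low} prove Table \ref{tab}. For the product oracle, the upper bound uses $K$ polylogarithmic in the dimension, which the lower bound allows. For the full oracle, the lower bound allows $K$ to be any polynomial in the dimension, so the round counts of Corollary \ref{cor-sto} are optimal too. For $q=\infty$ and every $K\ge1$, the complexities with the full oracle are
\[
\Theta\big((\min\{n,\kappa\}+n/K)\Delta\big)\qquad\text{and}\qquad\Theta\big((\min\{n,\kappa^2\}+n/K)\Delta\big)
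\]
for stationary points and local minimizers, respectively. The hard instances rely on Assumption \ref{a2} bounding only the gap of the average loss.
\end{remark}

\begin{remark}[\sc The cost of escaping saddle points]
Let $K\ge n\ge\kappa^2$. With the full oracle, local minimizers need more rounds than stationary points by a factor of order at least $P_q^\star/P_q$. This is a positive power of $\kappa$ for every $q$. It equals $\kappa^{2/3}$ for $q=2$ and $\kappa$ for $q=\infty$.
\end{remark}

\subsection{Partial client participation}
At high accuracy, the results extend to client sampling.
\begin{corollary}[\sc Uniform sampling]
Let $2\le n\le\kappa$, $K\ge n$ and $\kappa,\Delta\ge C_0$. Suppose that only $m$ clients, sampled uniformly and independently across rounds, take part in each round. Under Assumptions \ref{a1} and \ref{a2}, with the full oracle and in high dimension, the optimal number of rounds is $n^{2-3/(2q)}\Delta/m$ for $(\epsilon,q)$-stationary points and $n^2\Delta/m$ for $(\epsilon,q)$-local minimizers, up to a factor $O(\log n)$.
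\end{corollary}
\begin{proof}
Simulate each round of Theorem \ref{thm-up} by waiting until all clients have been sampled. This takes $O(\frac nm\log n)$ rounds in expectation, and Markov's inequality gives the upper bounds.

For the lower bounds, use the instances of Theorem \ref{thm-low}(a) and (c), where now $p\le C/n$. The losses outside $I_1\cup I_2$ are not random. A round that samples no client of $I_1\cup I_2$ can therefore be deleted. The expected number of remaining rounds is at most $2pmT$. If $T\le J/(12pm)$, fewer than $J$ remain with probability at least $5/6$. Applying Lemma \ref{lem-hide}(a) conditionally on the sampled sets bounds the success probability by $1/3$.
\end{proof}

\section{Conclusion}
Under Lipschitz Hessians, personalization has a communication cost that grows polynomially with the number of clients and then saturates. In a large population, some acceleration survives for the mean-square criterion, none survives when every client must be stationary, and local minimizers are polynomially harder than stationary points.

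Several cases remain open. For $(\epsilon,q)$-local minimizers with finite $q$ and $n>\kappa^{2q/(q+2)}$, our bounds $P_q^\star\Delta$ and $P_\infty^\star\Delta$ do not match. We have also not determined the cost of local minimizers with the product oracle, the effect of client sampling when $n>\kappa$, or the least number of stochastic samples needed for the optimal round counts.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem-kry}]
If $\bar g=0$, take $a=0$. Otherwise let $k=\lceil\sqrt{8\kappa r+2}\,\rceil=O(\sqrt{\kappa/P_q})$. With $k+1$ products, compute $\mathcal K=\operatorname{span}\{\bar g,S\bar g,\dots,S^k\bar g\}$ and the compression $S'$ of $S$ to $\mathcal K$. Let $a^*$ minimize $\psi$ on the ball of radius $r$ in $\mathcal K$. If $\psi(a^*)\le-D$, return $a^*$.

Otherwise, \eqref{mult} applied on $\mathcal K$ gives a multiplier $\nu\le1/(2r)$. Since $S\preceq2\kappa I$, the operator $B=S'+\nu I$ on $\mathcal K$ satisfies
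\[
Ba^*=-\bar g,\qquad0\preceq B\preceq\Lambda I,\qquad\Lambda:=2\kappa+1/(2r).
\]
Let $\phi$ be the Fej\'er polynomial of degree $k$, defined by
\[
\phi(\Lambda\sin^2\vartheta)=\frac{\sin^2((k+1)\vartheta)}{(k+1)^2\sin^2\vartheta}.
\]
Then $\phi(0)=1$, and on $[0,\Lambda]$ we have $0\le\phi(x)\le1$ and $x\phi(x)\le\Lambda/(k+1)^2$.

Return $a=a^*-\phi(B)a^*$, which has $\|a\|\le r$. Because $x$ divides $1-\phi(x)$, this vector lies in $\operatorname{span}\{\bar g,\dots,S^{k-1}\bar g\}$, so $Sa=S'a$. Therefore
\[
\|\bar g+Sa\|=\|B\phi(B)a^*+\nu a\|\le\frac{\Lambda r}{(k+1)^2}+\frac12\le\frac34 .
\]
Finally, $\psi(a)\le\langle\bar g,a\rangle+\frac12B[a]^2=-\frac12\langle a^*,B(I-\phi(B)^2)a^*\rangle\le0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-hide}]
Fix the random seed, and put $\tau=1$ in part (a). Divide the rounds into phases $j=1,\dots,J-1$ of $\tau$ rounds each. In the \emph{censored run}, queries of phase $j$ are answered with all links $l>j$ deleted. Call a query to $h_s$ at $y$ \emph{bad} if $|c_{l-1}^+(\chi(y))|\ge1$ for a deleted link $l$ of $h_s$. If no query of the censored run is bad, the deleted links vanish near every query, and the true run coincides with it. So it suffices to show that, with probability at least $5/6$, the censored run has no bad query and an unfinished output.

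\emph{Distant links.} The matrices $U_1,O_1,\dots,O_{W-1}$ are independent and Haar distributed, and $\theta_{w+1,l}=O_w\theta_{w,l}$. Hence $c_l^+(\chi(y))=\langle\theta_{1,l},z\rangle$, where $\|z\|\le4R$ and $z$ is determined by $y$ and the $O_w$. Suppose that $y$ is determined by the $O_w$ and $\theta_{1,1},\dots,\theta_{1,l-1}$. Given these, $\theta_{1,l}$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. The spherical cap bound gives
\begin{equation}\label{cap}
\Pr\big(|c_l^+(\chi(y))|\ge1\big)\le2\exp\big(-d/(64R^2)\big).
\end{equation}
This covers the output, with $l=J$, and the gates of all links beyond $j+1$ during phase $j$. Only the gate $c_j^+$ of link $j+1$ remains.

\emph{Part (a).} The party that owns link $j+1$ does not own link $j$. Its queries in round $j$ depend only on links $1,\dots,j-1$, so \eqref{cap} applies with $l=j$. A union bound over $O(K'J^2)$ events proves (a), since $R^2=O(J)$.

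\emph{Part (b).} Fix $j$. We reproduce the censored run through phase $j$ by a simulator that knows $\theta_{1,1},\dots,\theta_{1,j-1}$ and accesses each $O_w$ only through products with $O_w$ and $O_w^\top$. It first computes all $\theta_{w,l}$ with $l<j$ and runs the earlier phases. It is then given $\theta_{w,j}$ for $w\le W'$, which lets it evaluate link $j$.

It runs phase $j$ in $2\tau$ \emph{stages}. In each round it first runs the party that does not own edge $W'$, and then the other party. Thus stage $\sigma$ does not use $O_{W'+\sigma-1}$. A query needs at most four products per edge, so each matrix is used at most $M:=K'WJ$ times in total.

Let $A_w^\sigma$ be the span of the inputs to $O_w$ and the outputs of $O_w^\top$ up to the end of stage $\sigma$, where $\sigma=0$ denotes the start of the phase. Writing $\Pi_A$ for the projection onto $A$, put
\[
\xi_\sigma:=\EE\big\|\Pi_{A^\sigma_{W'+\sigma}}\theta_{W'+\sigma,j}\big\|^2,\qquad\zeta:=\frac M{d-M}.
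\]
Given the $O_w$ and $\theta_{1,1},\dots,\theta_{1,j-1}$, the space $A^0_{W'}$ is fixed and has dimension at most $M$. The vector $\theta_{W',j}$ is then uniform on the unit sphere of a subspace of dimension at least $d-M$. So $\xi_0\le\zeta$.

Now let $1\le\sigma\le2\tau$ and $w=W'+\sigma-1$. Condition on $U_1$, on all $O_{w'}$ with $w'\ne w$, and on the products with $O_w$ and $O_w^\top$ made before stage $\sigma$. These data determine $\theta_{1,j},\dots,\theta_{w,j}$ and the whole simulation through stage $\sigma$. Each product was chosen from the earlier answers and from data independent of $O_w$. By invariance of Haar measure, $O_w$ is therefore conditionally uniform among the orthogonal matrices with its given restriction to $A:=A_w^{\sigma-1}$.

It follows that $\theta_{w+1,j}$ is the fixed vector $O_w\Pi_A\theta_{w,j}$ plus a vector that is uniform on a centered sphere of radius at most $1$ in $(O_wA)^\perp$. For every subspace $A'$ of dimension at most $M$ that is determined by the conditioning, we obtain
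\begin{equation}\label{pass}
\EE\|\Pi_{A'}\theta_{w+1,j}\|^2\le\xi_{\sigma-1}+\zeta .
\end{equation}
Taking $A'=A_{w+1}^\sigma$ gives $\xi_\sigma\le(\sigma+1)\zeta$ by induction.

Finally, let $y$ be a query of stage $\sigma$. Since $w+1\le4\tau=W-W'$, we have $c_j^+(\chi(y))=\langle\theta_{w+1,j},z\rangle$, where $\|z\|\le4R$ and $z$ is determined by $y$ and $O_{w+1},\dots,O_{W-1}$. Taking $A'=\RR z$ in \eqref{pass} and applying Markov's inequality gives
\[
\Pr\big(|c_j^+(\chi(y))|\ge1\big)\le16R^2W\zeta .
\]
There are at most $M$ queries over all phases. For $d\ge CM^3$, these probabilities and those in \eqref{cap} sum to at most $1/6$.
\end{proof}

\end{document}
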